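# A SHORT PROOF OF PENALTY EXACTNESS FOR $\ell_{2,1}$ NORM MINIMIZATION OVER THE STIEFEL MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Liu and Yuan introduced a penalty model, PenC, for $\ell_{2,1}$-regularized problems with orthogonality constraints. Their main theorem says that a stationary point of PenC either is stationary for the original problem or has a small singular value. We prove it by computing one directional derivative, along the segment from the point to its polar factor. The preliminary localization of stationary points, which is the longest step of the original proof, is no longer needed. The argument also gives a smaller singular value bound and a smaller threshold for the penalty parameter. This threshold has no explicit dependence on the dimensions and cannot be lowered in general. The identity behind the proof also yields a short proof of the convergence and complexity theorem for the associated proximal gradient method.

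**Keywords** Stiefel manifold, exact penalty function, polar decomposition, nonsmooth optimization

**Mathematics Subject Classification (2020)** 65K05, 90C26, 90C30

## 1. Introduction.

### 1.1. Problem Description.

Let $n\ge p$ and $\gamma_1,\dots,\gamma_n\ge0$. This paper concerns the problem

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X)+r(X)\quad\text{s.t.}\quad E(X):=X^\top X-I_p=0, \tag{1.1}
$$

where $r(X):=\sum_{i=1}^n\gamma_i\|X_{i\cdot}\|_2$ and $X_{i\cdot}$ is row $i$ of $X$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$. Row-sparse principal component analysis and unsupervised feature selection are typical instances [10]. As in [10], the following is in force throughout.

**ASSUMPTION 1.1.** *The function $f:\mathbb R^{n\times p}\to\mathbb R$ has a locally Lipschitz gradient.*

Let $\Phi(A):=(A+A^\top)/2$, and let $S(x):=xx^\top/\|x\|_2$ for $x\in\mathbb R^p\setminus\{0\}$, with $S(0):=0$. Xiao, Liu and Yuan [10] use the multiplier estimate

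$$
\Lambda(X):=\Phi(X^\top\nabla f(X))+\sum_{i=1}^n\gamma_iS(X_{i\cdot}^\top) \tag{1.2}
$$

to build the model PenC,

$$
\min_{X\in\mathcal M}\ h(X):=f(X)+r(X)-\frac12\langle\Lambda(X),E(X)\rangle+\frac\beta4\|E(X)\|_{\rm F}^2. \tag{1.3}
$$

Here $\beta>0$, and $\mathcal M$ is an arbitrary compact convex set containing $\mathcal S_{n,p}$.

Write $M_0$ and $M_1$ for the maxima of $\|\nabla f\|_{\rm F}$ and $\|\Lambda\|_2$ on $\mathcal M$, and $L_1$ for the Lipschitz constant of $\Lambda$ there. The main theorem of [10], Theorem 2.10, assumes

$$
\beta\ge\max\{2(M_0+M_1),\,2pL_1\}. \tag{1.4}
$$

It concludes that every first-order stationary point $X$ of PenC either is a first-order stationary point of (1.1) or satisfies

$$
\sigma_{\min}(X^\top X)\le\frac{2M_1+\sqrt2L_1}{2\beta}. \tag{1.5}
$$

### 1.2. Existing Methods.

Inserting a multiplier estimate into an augmented Lagrangian goes back to Fletcher [3]. For smooth problems on $\mathcal S_{n,p}$, the estimate $\Phi(X^\top\nabla f(X))$ is used in [4], and the corresponding model PenC is introduced in [9]. The extension in [10] rests on the observation that $X^\top\partial r(X)$ is a single matrix.

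The proof of (1.5) in [10] has four steps. Lemma 2.7 there expands $r$ to second order. Lemma 2.8 splits the singular values at $1$ and runs a first descent argument, which shows that $\|X\|_2^2\le2$ at stationary points. Lemma 2.9 deduces that $-XE(X)$ is a feasible direction for $\mathcal M$. A second descent argument along this direction then gives the theorem.

Later work has short exactness proofs along $-XE(X)$; see [8, Theorem 3.1], [5, Theorem 3.10] and [6, Theorem 3.8]. These concern different penalty functions, which are minimized without constraints, and they assume that the point lies in a prescribed bounded region. A convex constraint is allowed in [12], for a smooth objective and again a different penalty function. The methods in [11, 2] handle more general regularizers and are analyzed through the unsquared penalty $\|E(X)\|_{\rm F}$. None of these results contains (1.5), and we know of no earlier simplification of its proof.

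### 1.3. Motivation and Our Contributions.

The direction $-XE(X)$ needs the preparation above because it can point out of $\mathcal M$. For example, take $X=\mathrm{Diag}(2,4)$ and $\mathcal M=\mathrm{conv}(\mathcal S_{2,2}\cup\{X\})$. The linear function $Z\mapsto5Z_{11}-Z_{22}$ attains its maximum over $\mathcal M$ at $X$, yet it increases along $-XE(X)=-\mathrm{Diag}(6,60)$.

In contrast, the segment from $X$ to its polar factor always lies in $\mathcal M$, since both endpoints do. Along this segment, singular values above and below $1$ are handled by the same scalar inequality. One computation (Lemma 2.5) therefore replaces all four steps. With

$$
\mu:=M_1+\tfrac12L_1,
$$

it proves the theorem for every $\beta>\mu$, with $\mu/\beta$ on the right side of (1.5). We also give a short proof of the convergence theorem [10, Theorem 3.7], under weaker conditions on $\beta$ and the stepsizes.

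Several ingredients come from [10] and are proved again here. They are identity (2.3), special cases of (2.4), the device of freezing the multiplier, and the bound on infeasibility by the step length in Lemma 3.1. Comparing a point with its nearest feasible point is classical in exact penalization [1, Proposition 2.4.3]. For points close to $\mathcal S_{n,p}$, comparison with the polar factor is used to justify a final orthonormalization in [10, Proposition 3.9] and [5, Proposition 3.13]. Our contribution is to use this segment as the test direction on all of $\mathcal M$, together with the estimate (2.9), which needs no upper bound on $\|X\|_2$.

### 1.4. Notations.

We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, with associated norm $\|\cdot\|_{\rm F}$. The spectral norm is $\|\cdot\|_2$, and $\sigma_{\min}$ is the least singular value. For $X\in\mathcal S_{n,p}$, the tangent space is $\mathcal T_X=\{Z\mid\Phi(X^\top Z)=0\}$, and the orthogonal projection onto it is $\mathcal P_{\mathcal T_X}(Z)=Z-X\Phi(X^\top Z)$.

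### 1.5. Organization.

Section 2 contains the complete proof of the main theorem. Section 3 treats the proximal gradient method, and Section 4 concludes.

## 2. Model Analyses.

### 2.1. Optimality Conditions.

The function $r$ is finite and convex, so its Clarke and convex subdifferentials agree. We use the following standard facts [7, Theorems 23.4 and 24.4]: the set $\partial r(X)$ is nonempty, compact and convex, the graph of $\partial r$ is closed, and

$$
\lim_{t\to0^+}\frac{r(X+tD)-r(X)}t=\max_{W\in\partial r(X)}\langle W,D\rangle. \tag{2.1}
$$

Stationarity is understood exactly as in [10].

**DEFINITION 2.1.** *A matrix $X\in\mathcal S_{n,p}$ is a first-order stationary point of (1.1) if $0\in\mathcal P_{\mathcal T_X}(\nabla f(X)+\partial r(X))$.*

**DEFINITION 2.2.** *For $X\in\mathcal M$, let $\mathrm{SFD}(X)$ be the set of limits of sequences $t_k(X_k-X)$ with $X_k\in\mathcal M$, $X_k\to X$ and $t_k\to+\infty$. The matrix $X$ is a first-order stationary point of PenC if*

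$$
\liminf_{t\to0^+}\frac{h(X+tD)-h(X)}t\ge0\qquad\text{for all }D\in\mathrm{SFD}(X). \tag{2.2}
$$

Freezing the multiplier at $X$ and leaving out $r$ gives the differentiable function

$$
\ell_X(Y):=f(Y)-\frac12\langle\Lambda(X),E(Y)\rangle+\frac\beta4\|E(Y)\|_{\rm F}^2,
$$

whose gradient is $\nabla\ell_X(Y)=\nabla f(Y)-Y\Lambda(X)+\beta YE(Y)$. We set $G(X):=\nabla\ell_X(X)$.

**LEMMA 2.3.** *For every $X\in\mathbb R^{n\times p}$, $W\in\partial r(X)$ and symmetric $Q\in\mathbb R^{p\times p}$,*

$$
\Phi\big(X^\top(\nabla f(X)+W)\big)=\Lambda(X), \tag{2.3}
$$

$$
\langle G(X)+W,\,XQ\rangle=\langle\beta X^\top X-\Lambda(X),\,E(X)Q\rangle. \tag{2.4}
$$

*Proof.* If $X_{i\cdot}\ne0$, then $W_{i\cdot}=\gamma_iX_{i\cdot}/\|X_{i\cdot}\|_2$. Zero rows of $X$ contribute nothing to $X^\top W=\sum_iX_{i\cdot}^\top W_{i\cdot}$. This gives (2.3). Since $Q$ is symmetric, the left side of (2.4) then equals

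$$
\langle\Lambda(X)-X^\top X\Lambda(X)+\beta X^\top XE(X),\,Q\rangle=\langle E(X)(\beta X^\top X-\Lambda(X)),\,Q\rangle,
$$

which is the right side. □

The next proposition settles the case of feasible points. It is stated without proof in [10, Proposition 2.6].

**PROPOSITION 2.4.** *If $X\in\mathcal S_{n,p}$ is a first-order stationary point of PenC, then it is one of (1.1).*

*Proof.* Let $Z$ be the element of least norm in the compact convex set $\mathcal P_{\mathcal T_X}(\nabla f(X)+\partial r(X))$. Then $Z\in\mathcal T_X$, and $\langle\nabla f(X)+W,Z\rangle\ge\|Z\|_{\rm F}^2$ for all $W\in\partial r(X)$.

We have $E(X-tZ)=t^2Z^\top Z$, so $h(X-tZ)=(f+r)(X-tZ)+O(t^2)$. For the same reason, the curve $(X-tZ)(I_p+t^2Z^\top Z)^{-1/2}=X-tZ+O(t^2)$ lies in $\mathcal S_{n,p}\subset\mathcal M$, so $-Z\in\mathrm{SFD}(X)$. Now (2.1) and (2.2) give $0\le-\|Z\|_{\rm F}^2$, that is, $Z=0$. □

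### 2.2. Equivalence.

We use the constants of [10], none of which depends on $\beta$:

- $M_1:=\max_{X\in\mathcal M}\|\Lambda(X)\|_2$;
- $L_0$ and $L_1$ are the Lipschitz constants of $\nabla f$ and $\Lambda$ on $\mathcal M$, in the Frobenius norm;
- $C_1:=\max_{\mathcal M}\tilde h-\min_{\mathcal M}\tilde h$, where $\tilde h:=h-\frac\beta4\|E\|_{\rm F}^2$.

The map $S$ is smooth away from $0$ and positively homogeneous of degree one. Its derivative is therefore bounded, so $S$ is Lipschitz and $L_1$ is finite.

Since $h(Y)=\ell_X(Y)+r(Y)-\frac12\langle\Lambda(Y)-\Lambda(X),E(Y)\rangle$, all $X,Y\in\mathcal M$ satisfy

$$
h(Y)-h(X)\le\ell_X(Y)-\ell_X(X)+r(Y)-r(X)+\frac{L_1}2\|Y-X\|_{\rm F}\|E(Y)\|_{\rm F}. \tag{2.5}
$$

The following lemma is the core of the proof. Recall that $\mu=M_1+L_1/2$.

**LEMMA 2.5.** *Let $\beta>\mu$, and let $X\in\mathcal M\setminus\mathcal S_{n,p}$ satisfy $\sigma_{\min}(X^\top X)>\mu/\beta$. Let $X=U\Sigma V^\top$ be a thin singular value decomposition and put $D:=UV^\top-X$. Then $X+tD\in\mathcal M$ for all $t\in[0,1]$, and*

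$$
d:=\limsup_{t\to0^+}\frac{h(X+tD)-h(X)}t<0. \tag{2.6}
$$

*Proof.* The first claim holds because $\mathcal M$ is convex and $UV^\top\in\mathcal S_{n,p}$. By (2.5) and (2.1), there is $W\in\partial r(X)$ with

$$
d\le\langle G(X)+W,D\rangle+\frac{L_1}2\|D\|_{\rm F}\|E(X)\|_{\rm F}. \tag{2.7}
$$

The singular values $\sigma_1,\dots,\sigma_p$ of $X$ are positive and not all equal to $1$. Hence the weights

$$
w_i:=\frac{(\sigma_i-1)^2(\sigma_i+1)}{\sigma_i}
$$

are nonnegative and not all zero. With $Q:=V(\Sigma^{-1}-I_p)V^\top$ we have $D=XQ$ and $E(X)Q=-V\,\mathrm{Diag}(w)V^\top$. Thus (2.4) gives

$$
\langle G(X)+W,D\rangle\le\sum_{i=1}^pw_i\,(M_1-\beta\sigma_i^2). \tag{2.8}
$$

Next, $\|D\|_{\rm F}^2=\sum_i(\sigma_i-1)^2$ and $\|E(X)\|_{\rm F}^2=\sum_i(\sigma_i^2-1)^2$. The inequality $ab\le a^2+b^2/4$ yields

$$
\|D\|_{\rm F}\|E(X)\|_{\rm F}\le\sum_{i=1}^pw_i\left(\frac{\sigma_i}{\sigma_i+1}+\frac{\sigma_i(\sigma_i+1)}4\right)\le\sum_{i=1}^pw_i\max\{1,\sigma_i^2\}, \tag{2.9}
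$$

because each of the two fractions is at most $1/2$ when $\sigma_i\le1$, and at most $\sigma_i^2/2$ when $\sigma_i\ge1$. Inserting (2.8) and (2.9) into (2.7), we get

$$
d\le\sum_{i=1}^pw_i\left(\mu\max\{1,\sigma_i^2\}-\beta\sigma_i^2\right).
$$

By hypothesis, $\beta\sigma_i^2$ exceeds both $\mu$ and $\mu\sigma_i^2$. Hence $d<0$. □

**THEOREM 2.6.** *Let $\beta>M_1+L_1/2$, and let $X$ be a first-order stationary point of PenC. Then either $X$ is a first-order stationary point of (1.1), or*

$$
\sigma_{\min}(X^\top X)\le\frac{2M_1+L_1}{2\beta}. \tag{2.10}
$$

*In particular, Theorem 2.10 of [10] holds.*

*Proof.* If $X\in\mathcal S_{n,p}$, apply Proposition 2.4. If $X\notin\mathcal S_{n,p}$ and (2.10) fails, Lemma 2.5 gives a direction $D\in\mathrm{SFD}(X)$ that violates (2.2).

For the last assertion, (1.4) implies $M_1+L_1/2\le\beta/2+\beta/4<\beta$, and (2.10) implies (1.5). □

This completes the proof of the main theorem. The statements about global minimizers and sublevel sets in [10, Lemma 2.11 and Corollary 2.12] now follow as they do there. By the definition of $C_1$,

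$$
h(X^0)-h(X)\le C_1+\frac\beta4\left(\|E(X^0)\|_{\rm F}^2-\|E(X)\|_{\rm F}^2\right)\qquad\text{for all }X^0,X\in\mathcal M. \tag{2.11}
$$

**COROLLARY 2.7.** *Let $0<\delta\le\frac13$ and $\beta\ge\max\{3\mu,\,2C_1/\delta^2\}$, and let $X^0\in\mathcal M$ satisfy $\|E(X^0)\|_{\rm F}\le\delta$. Then every first-order stationary point $X$ of PenC with $h(X)\le h(X^0)$ is a first-order stationary point of (1.1). Moreover, PenC and (1.1) have the same global minimizers.*

*Proof.* If $X\in\mathcal M$ and $h(X)\le h(X^0)$, then (2.11) gives $\|E(X)\|_{\rm F}^2\le3\delta^2\le\frac13$. Hence $\sigma_{\min}(X^\top X)\ge1-1/\sqrt3>\frac13\ge\mu/\beta$. Theorem 2.6 gives the first claim.

The same bound holds at every global minimizer of PenC, which therefore lies in $\mathcal S_{n,p}$ by Lemma 2.5. Such a minimizer exists by compactness, and $h=f+r$ on $\mathcal S_{n,p}$. This gives the second claim. □

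**REMARK 2.8.** The threshold $\mu$ cannot be lowered if infeasible stationary points are to stay away from the manifold. Take $n=p=1$, $\mathcal M=[-1,1]$, $f(x)=x^2/2$ and $r=0$. Then $\Lambda(x)=x^2$, $M_1=1$, $L_1=2$, $\mu=2$, and

$$
h(x)=\frac12+\frac{\beta-2}4(x^2-1)^2.
$$

At $\beta=\mu$, every point of $\mathcal M$ is stationary.

**REMARK 2.9.** The proofs above also cover $r(X)=\sum_i\|(\Gamma X)_{i\cdot}\|_2$ for an arbitrary $\Gamma\in\mathbb R^{m\times n}$; compare [10, Remark 2.13]. The sum in (1.2) is replaced by $\sum_iS((\Gamma X)_{i\cdot}^\top)$. Identity (2.3) then follows from the chain rule, and nothing else changes.

## 3. Algorithm.

In this section $\mathcal M=\mathcal B_K:=\{X\mid\|X\|_{\rm F}\le K\}$ with $K\ge\sqrt{6p}/2$, as in [10, Theorem 3.7].

### 3.1. Algorithm Framework.

For $\eta>0$, define

$$
Y_\eta(X):=\arg\min_{Y\in\mathbb R^{n\times p}}\ \langle G(X),Y\rangle+r(Y)+\frac1{2\eta}\|Y-X\|_{\rm F}^2. \tag{3.1}
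$$

If $z_i$ is row $i$ of $X-\eta G(X)$, then row $i$ of $Y_\eta(X)$ is $\max\{0,\,1-\eta\gamma_i/\|z_i\|_2\}\,z_i$, read as zero when $z_i=0$. So $\eta\mapsto Y_\eta(X)$ is continuous on $[0,\infty)$ if we set $Y_0(X):=X$.

**Algorithm 1 (PenCPG [10]).** Start from $X^0\in\mathcal B_K$. For $k=0,1,\dots$, pick a stepsize $\eta^k>0$ and let $X^{k+1}$ be the projection of $Y_{\eta^k}(X^k)$ onto $\mathcal B_K$.

### 3.2. Global Convergence.

Put

$$
\Omega:=\{X\mid\|E(X)\|_{\rm F}\le\tfrac12\},\qquad L:=L_0+4\beta+M_1+\tfrac{\sqrt6}2L_1.
$$

We first analyze a step with both endpoints in $\Omega$. A continuity argument in the stepsize, which is a standard device for descent methods, then shows that every step is of this kind. It replaces the a priori bound on the step length used in [10].

**LEMMA 3.1.** *Let $\beta\ge6\max\{M_1,L_1\}$ and $0<\eta\le1/L$. Suppose that $X$ and $Y:=Y_\eta(X)$ both lie in $\Omega$. Then there is $W\in\partial r(Y)$ such that*

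$$
\frac{\sqrt2\beta}3\|E(Y)\|_{\rm F}\le\|G(Y)+W\|_{\rm F}\le\frac2\eta\|Y-X\|_{\rm F}. \tag{3.2}
$$

*Moreover,*

$$
h(Y)\le h(X)-\frac1{8\eta}\|Y-X\|_{\rm F}^2. \tag{3.3}
$$

*Proof.* The convex set $\{Z\mid\|Z\|_2^2\le\frac32\}$ contains $\Omega$ and is contained in $\mathcal B_K$. On this set $\|E(Z)\|_2\le1$, so the derivative $H\mapsto HE(Z)+2Z\Phi(Z^\top H)$ of the map $Z\mapsto ZE(Z)$ has norm at most $4$. Hence $\nabla\ell_X$ is Lipschitz there with constant $L_0+4\beta+M_1\le L$.

Write $\Delta:=Y-X$. From $G(Y)=\nabla\ell_X(Y)-Y(\Lambda(Y)-\Lambda(X))$ and $\|Y\|_2\le\sqrt6/2$, we get $\|G(Y)-G(X)\|_{\rm F}\le L\|\Delta\|_{\rm F}$. Optimality in (3.1) says that $W:=-G(X)-\Delta/\eta$ belongs to $\partial r(Y)$. Since $L\le1/\eta$, the upper bound in (3.2) follows.

For the lower bound, apply (2.4) at $Y$ with $Q=E(Y)$. As $Y\in\Omega$, we have $\|E(Y)\|_{\rm F}^2\le2\|YE(Y)\|_{\rm F}^2$, and so

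$$
\langle G(Y)+W,\,YE(Y)\rangle\ge\beta\|YE(Y)\|_{\rm F}^2-M_1\|E(Y)\|_{\rm F}^2\ge\frac{2\beta}3\|YE(Y)\|_{\rm F}^2.
$$

By the Cauchy–Schwarz inequality, $\|G(Y)+W\|_{\rm F}\ge\frac{2\beta}3\|YE(Y)\|_{\rm F}\ge\frac{\sqrt2\beta}3\|E(Y)\|_{\rm F}$.

It remains to bound the three terms of (2.5). The Lipschitz continuity of $\nabla\ell_X$, the convexity of $r$, and (3.2) give, in turn,

$$
\ell_X(Y)-\ell_X(X)\le\langle G(X),\Delta\rangle+\frac L2\|\Delta\|_{\rm F}^2,\qquad r(Y)-r(X)\le\langle W,\Delta\rangle,\qquad\|E(Y)\|_{\rm F}\le\frac{3\sqrt2}{\eta\beta}\|\Delta\|_{\rm F}.
$$

Using $G(X)+W=-\Delta/\eta$, $L\le1/\eta$ and $L_1\le\beta/6$, we conclude that

$$
h(Y)-h(X)\le\left(-1+\frac12+\frac{\sqrt2}4\right)\frac{\|\Delta\|_{\rm F}^2}\eta\le-\frac{\|\Delta\|_{\rm F}^2}{8\eta}.\qquad\square
$$

**THEOREM 3.2.** *Let $0<\delta\le\frac13$, $\beta\ge\max\{6M_1,\,6L_1,\,2C_1/\delta^2\}$ and $0<\eta^+\le1/L$. Run PenCPG from a point $X^0$ with $\|E(X^0)\|_{\rm F}\le\delta/2$, using stepsizes $\eta^k\in[\eta^+/2,\eta^+]$. Then $\{X^k\}$ has a cluster point, and every cluster point is a first-order stationary point of (1.1). Furthermore, for all $N\ge1$,*

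$$
\min_{0\le k\le N-1}\|X^{k+1}-X^k\|_{\rm F}\le\sqrt{\frac{(16C_1+\beta\delta^2)\eta^+}{2N}}. \tag{3.4}
$$

*Proof.* We have $C_1+\beta\delta^2/16\le9\beta\delta^2/16\le\beta/16$. By (2.11), every $Z\in\mathcal B_K$ therefore satisfies

$$
h(X^0)-h(Z)\le C_1+\frac{\beta\delta^2}{16}-\frac\beta4\|E(Z)\|_{\rm F}^2\le\frac\beta4\left(\frac14-\|E(Z)\|_{\rm F}^2\right). \tag{3.5}
$$

We show by induction that $\|E(X^k)\|_{\rm F}<\frac12$ and $h(X^k)\le h(X^0)$. This is true for $k=0$. Assume it for $k$, and suppose that $\|E(Y_{\eta^k}(X^k))\|_{\rm F}\ge\frac12$. By continuity, there is $\eta\in(0,\eta^k]$ for which $Z:=Y_\eta(X^k)$ has $\|E(Z)\|_{\rm F}=\frac12$. Then $Z\in\Omega$ and $Z\ne X^k$, so (3.3) gives $h(Z)<h(X^0)$. This contradicts (3.5).

Hence $\|E(Y_{\eta^k}(X^k))\|_{\rm F}<\frac12$. Since $\Omega\subset\mathcal B_K$, the projection is inactive and $X^{k+1}=Y_{\eta^k}(X^k)$. Inequality (3.3) completes the induction.

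Lemma 3.1 thus applies to every step. Summing (3.3) and using (3.5) with $Z=X^N$, we obtain

$$
\sum_{k=0}^{N-1}\|X^{k+1}-X^k\|_{\rm F}^2\le8\eta^+\left(C_1+\frac{\beta\delta^2}{16}\right).
$$

This proves (3.4) and shows that $X^{k+1}-X^k\to0$. By (3.2) and $\eta^k\ge\eta^+/2$, we get $E(X^k)\to0$ and $G(X^k)+W^k\to0$ for some $W^k\in\partial r(X^k)$.

Cluster points exist because $\Omega$ is compact. Any cluster point $\hat X$ lies in $\mathcal S_{n,p}$, and $\hat W:=-G(\hat X)$ belongs to $\partial r(\hat X)$ because the graph of $\partial r$ is closed. By (2.3), $\mathcal P_{\mathcal T_{\hat X}}(\nabla f(\hat X)+\hat W)=G(\hat X)+\hat W=0$. □

**REMARK 3.3.** Theorem 3.7 of [10] has the same conclusions. It additionally requires $\beta\ge\max\{2p,12\sqrt6\}L_1$ and $\beta\ge2(M_0+M_1)$, and its $\eta^+$ is the minimum of $1/L$ and two further quantities. It is therefore a special case of Theorem 3.2. The intermediate bounds in [10, Lemmas 2.8 and 3.5] are not part of either theorem of [10], and we neither use nor reprove them.

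## 4. Conclusion.

The exactness of PenC follows from identity (2.4), applied along the segment to the polar factor, and the scalar estimate (2.9). The argument works for every compact convex $\mathcal M\supset\mathcal S_{n,p}$ and every $\beta>M_1+L_1/2$. The same identity, combined with continuity in the stepsize, gives the global convergence and the complexity bound of PenCPG.
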